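# Tensor Factorisation of Linked Data Queries is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horne and Sassone verify an algebra for Linked Data queries, and use it to rewrite a query as a tensor product whose factors can be evaluated in parallel. This work shows that the existence of a non-trivial rewriting of this kind, up to bisimilarity, is undecidable. The result holds for queries built from two fixed disjoint triple patterns by choice, tensor and iteration, where the algebra is complete and bisimilarity is decidable. Equivalently, it is undecidable whether a semilinear subset of $\mathbb N^2$ is a non-trivial sum of two semilinear sets. The case of one pattern is known to be decidable. For a fixed cluster, in which each server holds some of a list of disjoint patterns, distribution of such queries is decidable exactly when the maximal holdings are pairwise disjoint. When arbitrary sets are allowed as factors, factorisation over three patterns is $\Sigma^0_2$-complete, and one explicit query is irreducible if and only if the Collatz conjecture holds.

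## 1 Introduction

Linked Data is spread over many servers, so a query is more useful when it can be divided into independent parts. The calculus of Horne and Sassone [1] expresses such a division by a tensor product. The query $V\otimes W$ answers $V$ and $W$ in one step, using separate resources. Their algebra is sound for bisimilarity, and was later extended to updates [2]. The application which closes [1] is a rewriting of the following shape, where $G_1$ and $G_2$ each select one triple.

$$ *(G_1\oplus G_2)\ \sim\ *G_1\otimes *G_2 $$

The right-hand side is preferred, since its factors can be evaluated in parallel. The natural improvement is an optimiser which decides whether a query has any such form, and produces one if so. This work determines how far that improvement can go.

The setting is chosen to favour the optimiser. Its input is built from a fixed list of disjoint triple patterns, using only choice, tensor, iteration and the units. On this fragment bisimilarity is equality of semilinear sets, hence is decidable [3]. The laws of [1] include those of commutative Kleene algebra, which are complete for that equality [4, 5]. Thus any proposed factorisation within the fragment can be checked, and any correct one can be derived. No bound is placed on the size of the factors.

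The neighbouring problems are also decidable. Factorisation of regular languages under concatenation is decidable [4, 6], and is PSPACE-complete for deterministic automata [7]. For finite subsets of $\mathbb N$, Kim and Roush show that recognising a non-trivial sum $A+B$ is NP-complete [8]. Abboud, Fischer, Safier and Wallheimer show the same for $A+A$ [9]. These appear to be the closest earlier lower bounds.

For semilinear sets the answer changes at dimension two. The table distinguishes factors which are queries from factors which are arbitrary sets of answers.

| Patterns | Factors are queries | Factors are arbitrary sets |
|---|---|---|
| one | decidable (known) | decidable (known) |
| two | $\Sigma^0_1$-complete | undecidable, in $\Sigma^0_2$ |
| three or more | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete |

Approximating the number of factors does not help. For every $k\ge2$, no algorithm distinguishes queries with $k$ non-trivial factors from irreducible queries. A richer language does not close the gap between the two columns either, since some query factorises into sets but never into recursively enumerable sets.

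Section 2 translates factorisation of queries into addition of sets of vectors. Section 3 constructs sets whose divisors encode the models of a given formula. Section 4 proves the lower bounds, and classifies the clusters over which distribution is decidable.

## 2 A semantics for splitting queries

Only the labels of transitions are needed for the results. The labels are recalled first, and are then replaced by vectors of natural numbers. Throughout, $0\in\mathbb N$.

### 2.1 Queries and their labels

The queries of [1] have the following syntax, where $C$ is a triple, $\phi$ a constraint and $P$ a continuation process. A select quantifier binds either a name or a literal. The true and false constraints are written $\mathrm I$ and $0$.

$$ U ::= C \mid \phi \mid U\oplus U \mid U\otimes U \mid \textstyle\bigvee a.U \mid *U \mid U\,;P $$

**Labels.** A label is a finite multiset of triples. Let $L(U)$ be the set of labels of the transitions of $U$. The rules in [1, Section 3.2] determine this set as follows, where $\sqsubseteq$ is the alias preorder.

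- $L(C)$ consists of the single triples $D$ with $D\sqsubseteq C$.
- $L(\phi)$ contains just the empty label if $\phi$ holds, and is empty otherwise.
- $L(U\oplus V)=L(U)\cup L(V)$ and $L(U\,;P)=L(U)$.
- $L(U\otimes V)$ consists of the multiset sums of a label of $U$ and a label of $V$.
- $L(*U)$ consists of the sums of zero or more labels of $U$.
- $L(\bigvee a.U)$ is the union of $L(U\{b/a\})$ over all values $b$.

Strong bisimilarity is written $\sim$. Bisimilar queries have the same labels. The converse holds for queries without continuations, since each of their transitions ends in a process with no transitions.

**Patterns and regular queries.** A *pattern* is a triple preceded by zero or more select quantifiers. Its labels are single triples, which are said to *match* it. Fix patterns $G_1,\dots,G_d$ which are *disjoint*, meaning that no triple matches two of them. In the absence of aliases, the patterns from the example in [1] are suitable.

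$$ G_1=\textstyle\bigvee a.(a\ \mathit{knows}\ b_2)\qquad\qquad G_2=\bigvee a.(a\ \mathit{knows}\ b_3) $$

A *regular query* is built from $G_1,\dots,G_d$, $\mathrm I$ and $0$ using $\oplus$, $\otimes$ and $*$. The input to every problem below is a regular query. Its factors may use the whole calculus.

### 2.2 Counting the triples on a label

For $A,B\subseteq\mathbb N^d$, write $A+B=\{a+b: a\in A,\ b\in B\}$. A set is *semilinear* if it is a finite union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_n$. The semilinear sets are effectively the sets definable in Presburger arithmetic, so their equality is decidable [3]. They are effectively closed under union, sum and generated submonoid [4].

A label is *matched* if each of its triples matches one of the patterns. Its *count* is the vector in $\mathbb N^d$ whose $i$th entry is the number of its triples matching $G_i$. For any query $V$, let $\#V$ be the set of counts of its matched labels. Then $\#(V\otimes W)=\#V+\#W$.

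The following lemma shows that selects, constraints and continuations give no further sets of counts.

**Lemma 1 (Counts).**

1. *For every query $V$, the set $\#V$ is semilinear.*
2. *For regular $U$, the set $\#U$ can be computed. From any semilinear $S\subseteq\mathbb N^d$, a regular $U$ with $\#U=S$ can be computed.*
3. *For regular $U$ and $V$, $U\sim V$ if and only if $\#U=\#V$.*

*Proof.* For (1), a stronger claim is proved by induction on $V$. As $\theta$ ranges over substitutions, $\#(V\theta)$ takes finitely many values, all semilinear. A triple gives a set of unit vectors, and a constraint gives $\emptyset$ or $\{0\}$. Choice, tensor and iteration apply union, sum and generated submonoid to members of finite families. A continuation changes nothing. A select gives a union of members of one finite family, and there are finitely many such unions.

For (2), the first claim follows from the closure properties. For the second, let $G^v$ be the tensor product of $v_i$ copies of each $G_i$. The query $G^{v_0}\otimes *G^{v_1}\otimes\dots\otimes *G^{v_n}$ gives $v_0+\mathbb Nv_1+\dots+\mathbb Nv_n$, and choice gives unions.

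For (3), induction shows that the labels of a regular $U$ are exactly the matched labels with count in $\#U$. The cases of tensor and iteration hold because a matched label with count $u+v$ can be divided into labels with counts $u$ and $v$. ∎

Every query has the factor $\mathrm I$, so factors which read nothing must be excluded.

**Definition 1 (Splitting).** A query is *proper* if it has a non-empty label. A subset of $\mathbb N^d$ is *proper* if it contains a non-zero vector. A regular query $U$ *splits into $k$ queries* if $U\sim V_1\otimes\dots\otimes V_k$ for some proper queries $V_j$. It *splits into sets* if $\#U$ is the sum of two proper sets, and is *irreducible* otherwise.

For instance, the rewriting in the introduction expresses $\mathbb N^2$ as the sum of its axes, whereas $\mathrm I\oplus G_1\oplus G_2$ is irreducible.

**Lemma 2 (Elimination of queries).** *A regular query $U$ splits into $k$ queries if and only if $\#U$ is a sum of $k$ proper semilinear sets. In that case the factors can be chosen regular.*

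*Proof.* Suppose that $U\sim V_1\otimes\dots\otimes V_k$ with each $V_j$ proper. Then $\#U=\#V_1+\dots+\#V_k$, and the summands are semilinear. Each factor has a label, so every label of $V_j$ is part of a label of $U$, hence is matched. Therefore $\#V_j$ is proper. The converse, with regular factors, follows from Lemma 1(2) and (3). ∎

### 2.3 Divisors of a set

A set $B$ *divides* $S$ if $S=A+B$ for some $A$, called a *cofactor*. Two facts are used repeatedly.

- If $S=A+B$ and $0\in S$, then $A$ and $B$ both contain $0$ and are both subsets of $S$.
- If $B$ divides $S$, then the *residual* $S\ominus B=\{a:a+B\subseteq S\}$ is the largest cofactor. It is semilinear when $S$ and $B$ are.

Residuals settle the case of one pattern. This is the known argument for regular languages [4, 6], included to mark the boundary.

**Proposition 1.** *For $d=1$, a regular query splits into sets if and only if it splits into two queries, and this property is decidable.*

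*Proof.* A semilinear $S\subseteq\mathbb N$ is ultimately periodic, so the sets $S\ominus\{b\}$ form a finite computable family of semilinear sets. Every residual by a non-empty set is an intersection of these. Given $S=A+B$ with proper summands, enlarge $A$ to $A'=S\ominus B$, and then $B$ to $S\ominus A'$. Thus only finitely many semilinear pairs need be tried. ∎

The lower bounds impose several conditions on one divisor. The next lemma combines such conditions into a single set, by placing them in residue classes which cannot be added together. Sum-free residue classes are used as an irreducibility criterion in [8].

For $m\ge1$, let $\sigma$ multiply the first coordinate by $4m-1$, and let $e_1$ be the first unit vector. Define

$$ \mathrm{glue}(R_0,\dots,R_m)=\sigma R_0\ \cup\ \bigcup_{i=1}^m\bigl(\sigma R_i+(m+i-1)e_1\bigr). $$

**Lemma 3 (Gluing).** *Let $S=\mathrm{glue}(R_0,\dots,R_m)$, where every $R_i$ is non-empty and $0\in R_0$.*

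1. *If $B$ divides every $R_i$, then $\sigma B$ divides $S$, and $S\ominus\sigma B$ is proper.*
2. *If $S=A+A'$, then one of the two summands is $\sigma B$ for some $B$ which divides every $R_i$.*

*Proof.* For (1), write $R_i=A_i+B$. Then $S=\mathrm{glue}(A_0,\dots,A_m)+\sigma B$. This cofactor is proper, since $A_1$ is non-empty.

For (2), both summands are subsets of $S$. Modulo $4m-1$, the first coordinates in $S$ lie in $\{0\}\cup[m,2m-1]$. Two non-zero residues of this kind add to a residue in $[2m,4m-2]$, which does not occur in $S$. Hence one summand has only the residue $0$, and so has the form $\sigma B$. Separating the other summand by residue gives a cofactor of $B$ in each $R_i$. ∎

## 3 A representation of formulae by divisors

This section constructs a semilinear subset of $\mathbb N^2$ whose divisors encode the models of a formula. The second coordinate lists infinitely many tests. The first coordinate holds a divisor which must pass all of them.

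The difficulty is that the set must be fixed before any model is known. Each test therefore contains infinite intervals which absorb the terms that depend on the model. Intervals mask unwanted sums in a similar way in the finite reduction of [9], which also tests a clause by reflecting its literals in a target number.

### 3.1 Polynomials with sets as coefficients

The subsets of $\mathbb N$ form a commutative semiring. Write $[X]$ for the set $X$ regarded as an element of this semiring, with the following operations and abbreviations.

$$ [X]+[Y]=[X\cup Y]\qquad [X][Y]=[X+Y]\qquad 0=[\emptyset]\qquad 1=[\{0\}] $$

$$ N=[\mathbb N]\qquad N_s=[\mathbb N\setminus\{s\}] $$

Consider polynomials over this semiring. A sum or product of non-zero coefficients is non-zero. Hence, in each variable, the degrees of non-zero polynomials add and their leading coefficients multiply.

A set $X\subseteq\mathbb N$ is represented by the following polynomial in two variables $c$ and $t$.

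$$ b_X=1+c+[X]\,t $$

### 3.2 Tests for clauses

There are three kinds of test. Below, $F\subseteq\mathbb N$ is finite and non-empty, $s=1+\max F$, $D=\{s-u:u\in F\}$ and $m,n\ge1$.

$$
\begin{aligned}
g&=1+c+Nt+Nct+Nt^2\\
p_F&=[D](1+c)+Nt+N_s\,ct+Nt^2\\
q_{m,n}&=c+c^2+c^3+c^4+c^5\\
&\quad+(N+Nc+N_mc^2+N_nc^3+Nc^4+Nc^5)\,t\\
&\quad+N(1+c+c^3+c^4)\,t^2
\end{aligned}
$$

The test $p_F$ requires some member of $F$ to be present. The test $q_{m,n}$ requires one of $m$ and $n$ to be absent.

**Lemma 4 (Tests).** *Suppose that $0,1\in X$.*

1. *$b_X$ divides $g$.*
2. *$b_X$ divides $p_F$ if and only if $F\cap X\neq\emptyset$.*
3. *$b_X$ divides $q_{m,n}$ if and only if $m\notin X$ or $n\notin X$.*

*The forward implication in (2) holds for every $X\subseteq\mathbb N$.*

*Proof.* Since $0,1\in X$, it holds that $N[X]=N$, and that $N_s[X]=N$ for every $s\ge1$. For (1), it follows that $g=(1+Nt)\,b_X$.

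For (2), let $X$ be arbitrary. A cofactor has degree $0$ in $c$. Comparing coefficients of $c$ shows that it can only be $[D]+N_st$. The product is

$$ ([D]+N_st)\,b_X=[D](1+c)+([D+X]+N_s)\,t+N_s\,ct+N_s[X]\,t^2. $$

The coefficient of $t$ is $N$ exactly when $s\in D+X$, that is, when $F\cap X\ne\emptyset$. If $0,1\in X$, all other coefficients agree with those of $p_F$.

For (3), take $j\in\{2,3\}$ and let

$$ a=c+c^j+c^4+(N+N_mc+N_nc^3+Nc^4)\,t. $$

For either $j$, the product $(1+c)a$ is exactly the first two lines of $q_{m,n}$. The remaining part of $ab_X$ is

$$ [X]\,t\,a=[X](c+c^j+c^4)\,t+N(1+c+c^3+c^4)\,t^2. $$

Hence $ab_X=q_{m,n}+[X]c^jt$. The last term is absorbed if $j=2$ and $m\notin X$, or if $j=3$ and $n\notin X$.

Conversely, suppose that $q_{m,n}=a'b_X$. The coefficient of $c^3$ in $q_{m,n}$ contains $0$, so the coefficient of $c^2$ or of $c^3$ in $a'$ contains $0$. Then $X$ is contained in the coefficient of $c^2t$ or of $c^3t$ in $q_{m,n}$. Thus $m\notin X$ or $n\notin X$. ∎

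The tests would be useless if they had divisors of some other shape. Two of them suffice to exclude this.

**Lemma 5 (Shape of divisors).** *If $b$ divides both $g$ and $p_{\{0\}}$, then $b=1$ or $b=b_X$ for some $X\subseteq\mathbb N$.*

*Proof.* Write $g=ab$. Both factors have constant term $1$, so each is contained in $g$, coefficient by coefficient. Exactly one factor involves $c$, and in that factor the monomial $c$ has coefficient $1$.

Regard $b$ as a polynomial in $c$. Its leading coefficient has the form $1+[Y]t$. If $b$ involves $c$, this holds because $b$ is contained in $g$. If $a$ involves $c$, it holds because $cb$ is contained in $g$.

Now write $p_{\{0\}}=a'b$. The leading coefficient of $p_{\{0\}}$ in $c$ is $[\{1\}]+N_1t$, so this is a multiple of $1+[Y]t$. Suppose that $Y\neq\emptyset$. The quotient then has degree $0$ in $t$, so is $[\{1\}]$. This gives $\{1\}+Y=\mathbb N\setminus\{1\}$, which is impossible because the right-hand side contains $0$. Hence $Y=\emptyset$.

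If $b$ does not involve $c$, it follows that $b=1$. Otherwise $a'$ does not involve $c$, and so $a'=[\{1\}]+N_1t$. Then $b$ has degree $1$ in $t$, constant term $1$ and leading coefficient $1$ in $c$. Thus $b=b_X$ for some $X$. ∎

**Affine formulae.** An *affine formula* $\Phi$ is a finite set of clauses in one variable $n$. A clause is a non-empty disjunction of literals $T(in+j)$ and $\neg T(in+j)$, with constants $i,j\in\mathbb N$. A *model* is a set $T\subseteq\mathbb N$ which satisfies every clause for every $n\in\mathbb N$.

Give the literal $T(u)$ the number $2u+2$, and the literal $\neg T(u)$ the number $2u+3$. Let $X(T)$ consist of $0$, $1$ and the numbers of the literals true in $T$. For a clause, let $F(n)$ be the set of numbers of its literals at $n$.

Associate with $\Phi$ the following list of schemes, where the last appears once for each clause.

$$ g,\qquad p_{\{0\}},\qquad p_{\{1\}},\qquad p_{\{2n+2,\,2n+3\}},\qquad q_{2n+2,\,2n+3},\qquad p_{F(n)} $$

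Number the schemes from $0$ to $\ell-1$, and let $f_{\ell n+i}$ be scheme $i$ at $n$. Thus $f_0=g$. For each monomial, the relation "$x$ belongs to the coefficient of that monomial in $f_y$" has a Presburger definition computable from $\Phi$.

**Proposition 2.** *The common divisors of $f_0,f_1,\dots$ are exactly $1$ and the polynomials $b_{X(T)}$, where $T$ is a model of $\Phi$.*

*Proof.* By Lemma 5, a common divisor other than $1$ is some $b_X$. Now apply Lemma 4. The second and third schemes give $0,1\in X$. The next two say that $X$ contains exactly one of $2n+2$ and $2n+3$ for every $n$, so $X=X(T)$ for some $T$. The remaining schemes say that $T$ is a model. The converse also follows from Lemma 4. ∎

### 3.3 From polynomials to two patterns

The variables have bounded degree, so their exponents can be stored as digits. This is the usual Kronecker substitution, also used in [8].

For a polynomial $f$ in $2r$ variables, define its *code* $\langle f\rangle\subseteq\mathbb N$ to be the set of numbers

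$$ 11^{2r}x+\sum_{j<2r}\varepsilon_j11^j, $$

where $x$ belongs to the coefficient of the monomial with exponents $\varepsilon_0,\dots,\varepsilon_{2r-1}$. Then $\langle ff'\rangle=\langle f\rangle+\langle f'\rangle$. Coding is injective on polynomials of degree at most $10$ in each variable.

Call a polynomial *small* if it has degree at most $5$ in each variable. All the tests are small. Any subset of the code of a small polynomial is again such a code.

**Lemma 6 (Elimination of variables).** *Let $h_0,h_1,\dots$ be small polynomials, where $h_0$ has constant term $1$. The common divisors of the sets $\langle h_y\rangle$ are exactly the codes of the common divisors of the polynomials $h_y$.*

*Proof.* Codes of common divisors are common divisors, by the product rule. Conversely, suppose that $\langle h_y\rangle=A_y+B$ for all $y$. Since $0\in\langle h_0\rangle$, it holds that $0\in B\subseteq\langle h_0\rangle$, and hence that $A_y\subseteq\langle h_y\rangle$. So $B=\langle b\rangle$ and $A_y=\langle a_y\rangle$ for small $b$ and $a_y$. Injectivity gives $h_y=a_yb$. ∎

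The representation is now assembled. Several copies of the tests are used, so that one model yields many factors, while any two factors yield a model.

**Proposition 3.** *From an affine formula $\Phi$ and $k\ge2$, one can compute a semilinear set $S\subseteq\mathbb N^2$ containing $0$, with the following properties.*

1. *If $\Phi$ has a model, then $S$ is a sum of $k$ proper sets. If $\Phi$ has a model which is a finite set, the summands can be chosen semilinear.*
2. *If $S$ is a sum of two proper sets, then $\Phi$ has a model $T$ such that both $T$ and $\mathbb N\setminus T$ are preimages of one of those sets under affine maps.*

*Proof.* Let $r=k-1$ and take variables $c_1,t_1,\dots,c_r,t_r$. Write $f^{(i)}$ for $f$ in the variables $c_i,t_i$. For $y\in\mathbb N$ and $1\le i\le r$, define

$$ h_{ry+i-1}=f_y^{(i)}\prod_{j\ne i}g^{(j)}. $$

These polynomials are small, and $h_0=\prod_jg^{(j)}$ has constant term $1$. Let

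$$ R_0=\langle h_0\rangle\times\{0\},\qquad R_1=\{(x,y):x\in\langle h_y\rangle\},\qquad S=\mathrm{glue}(R_0,R_1). $$

A Presburger definition of $S$ is computable from $\Phi$ and $k$.

For (1), let $T$ be a model and put $B_i=\langle b_{X(T)}^{(i)}\rangle\times\{0\}$. By Proposition 2, the product $\prod_ib^{(i)}_{X(T)}$ divides every $h_y$. So $B=B_1+\dots+B_r$ divides $R_0$ and $R_1$. By Lemma 3,

$$ S=(S\ominus\sigma B)+\sigma B_1+\dots+\sigma B_r, $$

and all $k$ summands are proper. If $T$ is finite then $X(T)$ is semilinear, hence so is every summand.

For (2), Lemma 3 shows that one summand is $\sigma B$, for a proper common divisor $B$ of $R_0$ and $R_1$. Since $B\subseteq R_0$, its second coordinate is always $0$. It therefore divides each row of $R_1$ separately. By Lemma 6, $B=\langle b\rangle\times\{0\}$ for a common divisor $b\ne1$ of the $h_y$.

Let $\rho_i$ be the homomorphism which sets all variables other than $c_i,t_i$ to zero. It sends $h_{ry+i-1}$ to $f_y^{(i)}$, so $\rho_i(b)$ is a common divisor of the $f_y^{(i)}$.

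Suppose that $\rho_i(b)=1$, and write $h_0=ab$. Then $\rho_i(a)=g^{(i)}$, so $a$ already has the full degree of $h_0$ in both $c_i$ and $t_i$. Hence $b$ involves neither variable. This cannot happen for every $i$, since $b\ne1$.

By Proposition 2, some $\rho_i(b)$ is therefore $b^{(i)}_{X(T)}$ for a model $T$. The coefficient of $t_i$ in $b$ is then $X(T)$. Let $j$ be the digit position of $t_i$. The vector $\sigma(11^{2r}x+11^j,0)$ lies in $\sigma B$ exactly when $x\in X(T)$. Substituting $x=2u+2$ and $x=2u+3$ gives the two affine maps. ∎

## 4 The limits of distribution

The representation is applied first to splitting into queries, then to clusters, and finally to splitting into sets. Completeness is with respect to many-one reductions. A lower bound for splitting extends to larger $d$ by appending zero coordinates, since those coordinates are then zero in every summand.

### 4.1 Splitting into queries

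Affine formulae describe counter machines, by the prime power coding of Minsky [10]. The use of one unary predicate over addition for this purpose goes back to Downey [11].

Consider a deterministic two-counter machine with states $0,\dots,w-1$. These include a state $\mathit{start}$ and two distinct halting states $\mathit{acc}$ and $\mathit{rej}$. Such machines effectively simulate Turing machines [10]. State $\alpha$ with counters $i,j$ is coded by $w2^i3^j+\alpha$.

Each instruction becomes a set of affine *rules*, where $\pi\in\{2,3\}$ is the prime of the counter concerned. An increment becomes

$$ wn+\alpha\ \mapsto\ w\pi n+\alpha'. $$

A decrement with a zero test becomes

$$ w\pi n+\alpha\ \mapsto\ wn+\alpha',\qquad w(\pi n+j)+\alpha\ \mapsto\ w(\pi n+j)+\alpha''\quad(0<j<\pi). $$

Together the rules define a partial function on $\mathbb N$, which is undefined exactly on the residues of the halting states.

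For a machine $M$, let $\Phi_M$ have the following clauses, with one copy of the last for each rule $u(n)\mapsto u'(n)$.

$$ T(w+\mathit{start})\qquad\quad \neg T(wn+\mathit{rej})\qquad\quad \neg T(u(n))\vee T(u'(n)) $$

Run $M$ from empty counters. Every model contains the codes on this run. Hence if $M$ rejects, $\Phi_M$ has no model. If $M$ accepts, the codes on the run form a finite model.

Machines which diverge need no analysis, owing to the following standard consequence of the recursion theorem [12].

**Lemma 7 (Separation).** *A recursively enumerable set $W$ of machines which contains every accepting machine and no rejecting machine is $\Sigma^0_1$-complete.*

*Proof.* Let $K$ be recursively enumerable. By the recursion theorem, one can compute from $e$ a machine $M_e$ which enumerates $K$ and $W$ in parallel. It accepts if it first finds $e\in K$, and rejects if it first finds $M_e\in W$.

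The machine cannot reject, since it would then be a rejecting member of $W$. So if $e\in K$, it accepts and belongs to $W$. If $e\notin K$, it does not belong to $W$, since otherwise it would reject. ∎

The main result follows. By Proposition 1, the number of patterns is the least possible.

**Theorem 4 (Splitting is undecidable).** *Fix $d\ge2$ disjoint patterns and $k\ge2$.*

1. *Whether a regular query splits into $k$ queries is $\Sigma^0_1$-complete.*
2. *No decidable set contains every regular query which splits into $k$ queries, and no irreducible one.*
3. *No computable function of $U$ bounds the size of the smallest pair of proper regular factors of $U$, for those regular $U$ which have such a pair.*

*Proof.* The problem in (1) is recursively enumerable. By Lemma 2 it suffices to enumerate regular factors, and by Lemma 1 each candidate can be checked.

Given $M$, apply Proposition 3 to $\Phi_M$ and $k$. Let $U_M$ be a regular query with the resulting set of counts. If $M$ accepts, then $U_M$ splits into $k$ queries. If $M$ rejects, then $U_M$ is irreducible. In the latter case it does not split into $k$ queries, since a sum of proper sets is proper. Lemma 7 now gives (1).

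A set as in (2) would give a decidable set of machines satisfying the hypothesis of Lemma 7, which is impossible. A bound as in (3) would decide the case $k=2$ of (1) by a finite search. ∎

### 4.2 Distribution over a fixed cluster

A deployment constrains which patterns each factor may read. The question is then whether the query can be placed on the servers at all, so idle servers are permitted.

**Definition 2 (Distribution).** A *cluster* is a non-empty list $J_1,\dots,J_k$ of subsets of $\{1,\dots,d\}$, called *holdings*. A query is *local* to $J$ if every triple on every one of its labels matches some $G_i$ with $i\in J$. A regular query $U$ is *distributable* if $U\sim V_1\otimes\dots\otimes V_k$, where each $V_j$ is local to $J_j$. The factors need not be proper.

A set of vectors is *supported in* $J$ if its coordinates outside $J$ are zero. By Lemma 1, $U$ is distributable exactly when $\#U=A_1+\dots+A_k$, for semilinear sets $A_j$ supported in $J_j$.

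The clusters for which this can be decided have a simple description. In particular, two servers with holdings $\{1,2\}$ and $\{1,3\}$ already make it undecidable.

**Theorem 5 (Classification of clusters).** *Fix disjoint patterns and a cluster. If the distinct holdings which are maximal under inclusion are pairwise disjoint, then distributability of regular queries is decidable. Otherwise it is $\Sigma^0_1$-complete.*

*Proof.* Any summand can be merged into the summand of a maximal holding above it, so only the distinct maximal holdings matter. Suppose that they are disjoint. A set is then a sum of the required kind exactly when it is the sum of its projections onto those holdings. This is a Presburger condition.

In general, the problem is recursively enumerable by trying all semilinear summands. Hardness is proved first for two servers, then for any cluster with overlapping maximal holdings.

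*Two servers.* Take the tests $f_y$ of $\Phi_M$, coded with $r=1$. Let $f'_y=(1+c)a$, where $a$ is the candidate cofactor for $f_y$ in the proof of Lemma 4. A test $q_{m,n}$ has two candidates, but both give the same product. Thus $f'_y$ does not depend on a model, and the following set is effectively semilinear.

$$ S=\{(x,y,0):x\in\langle f_y\rangle\}\ \cup\ \{(x,y,1):x\in\langle f'_y\rangle\} $$

Suppose that $M$ accepts, and let $T$ be a finite model. Choose the cofactors $a_y$ with $f_y=a_yb_{X(T)}$ as in Lemma 4. Then $S=A+B$, where

$$ A=\{(x,y,0):x\in\langle a_y\rangle\},\qquad B=\{(x,0,0):x\in\langle b_{X(T)}\rangle\}\cup\{(x,0,1):x\in\langle1+c\rangle\}. $$

The only choice of cofactor is for $q_{2n+2,2n+3}$, and it depends on whether $n\in T$. Hence both sets are semilinear.

Conversely, suppose that $S=A+B$, with $A$ supported in $\{1,2\}$ and $B$ supported in $\{1,3\}$. Put $A^y=\{x:(x,y,0)\in A\}$ and $B^z=\{x:(x,0,z)\in B\}$. Then

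$$ A^y+B^0=\langle f_y\rangle\quad\text{for all }y,\qquad A^0+B^1=\langle(1+c)(1+Nt)\rangle. $$

The second equation gives $0\in B^1$, so $A^0\subseteq\langle(1+c)(1+Nt)\rangle$. Hence $A^0\neq\langle g\rangle$, because $g$ has a term in $t^2$. The first equation at $y=0$ now gives $B^0\ne\{0\}$. By Lemma 6 and Proposition 2, $\Phi_M$ has a model. So $M$ does not reject.

*Any cluster.* Suppose that $J_1$ and $J_2$ are distinct maximal holdings with a common element $i$. Let $\chi_J$ be the indicator vector of $J$, and define

$$ \lambda(x,y,z)=x\,\chi_{\{i\}}+y\,\chi_{J_1}+z\,\chi_{J_2}. $$

This additive map is injective, since neither holding contains the other. If $M$ accepts, then $\lambda S=\lambda A+\lambda B$ is a distribution in which the other servers are idle.

Conversely, suppose that $\lambda S=A_1+\dots+A_k$, with $A_j$ supported in $J_j$. Since $0\in S$, each $A_j$ is a subset of $\lambda S$, say $A_j=\lambda A'_j$. By injectivity, $S=A'_1+\dots+A'_k$.

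If $J_j=J_1$, then $z=0$ throughout $A'_j$, since $J_2\not\subseteq J_1$. If $J_j\ne J_1$, then $y=0$ throughout $A'_j$, since $J_1\not\subseteq J_j$ by maximality. Grouping the summands in this way gives the situation for two servers, so $M$ does not reject. Lemma 7 completes the proof. ∎

### 4.3 Splitting into sets

A query may fail to split only because the calculus cannot express its factors. Splitting into sets removes that obstacle. It amounts to allowing infinite choices, in the spirit of the quantale of queries mentioned in [1]. The next result shows that the additional factors cannot all be made effective.

**Theorem 6 (Factors need not be effective).** *Over two disjoint patterns, there is a regular query $U$ which splits into sets, although $\#U$ is not the sum of two proper recursively enumerable sets.*

*Proof.* Take a two-counter machine whose accepted and rejected inputs are recursively inseparable, where the input is the initial value of the first counter. Let $\Phi$ have the clauses $T(wn+\mathit{acc})$ and $\neg T(wn+\mathit{rej})$. For each rule $u(n)\mapsto u'(n)$, add the two clauses expressing $T(u(n))\leftrightarrow T(u'(n))$.

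The numbers from which the rules lead to the residue $\mathit{acc}$ form a model. For any model $T$, the set $\{i:w2^i+\mathit{start}\in T\}$ separates the accepted inputs from the rejected inputs. Hence no model is decidable.

Let $\#U$ be the set given by Proposition 3 for $\Phi$ and $k=2$. By part (1), $U$ splits into sets. If there were two proper recursively enumerable summands, then by part (2) some model and its complement would both be recursively enumerable. That model would be decidable. ∎

Suppose that matching a pattern is decidable, as it is when there are finitely many aliases. This query then has no pair of proper factors in any extension of the calculus which keeps the labels of regular queries, keeps the tensor rule, and has recursively enumerable transitions.

**Connectivity of graphs.** With three patterns, splitting into sets is strictly harder than splitting into queries. Every non-trivial divisor in Section 3 contains an element from a known finite list. In the following construction, the least non-zero element of a divisor may be arbitrarily large. As in [8], two elements are forced into the same summand by omitting their sum.

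Let $\Gamma$ be a reflexive symmetric semilinear relation on the positive integers, regarded as a graph. Call the third coordinate of a vector in $\mathbb N^3$ its *level*. For $n\ge1$, let $u_n=(n,0,1)$ and $v_n=(0,n,1)$. Define the following sets, where $i\in\{1,2\}$.

$$
\begin{aligned}
R_0&=\{0\}\cup\{u_n,v_n:n\ge1\}\cup\{(x,y,2):(x,y)\in\mathbb N^2\setminus\Gamma\}\cup\{(x,y,z):z\ge3\}\\
Z_i&=\{u_1\}\cup\{(x,x,z):x\in\mathbb N,\ z\ge2,\ \lfloor z/2\rfloor\equiv i \ (\mathrm{mod}\ 2)\}\\
R_i&=\mathbb N^3\setminus Z_i
\end{aligned}
$$

For a set $X$ of vertices, let $B_X=\{0\}\cup\{u_n,v_n:n\in X\}$.

**Proposition 7.** *The common divisors of $R_0$, $R_1$ and $R_2$ are exactly the sets $B_X$, where $X$ is a union of connected components of $\Gamma$ and $1\notin X$.*

*Proof.* Suppose that $R_i=A_i+B$ for $i=0,1,2$. Each $R_i$ contains $0$, so $A_i$ and $B$ contain $0$ and are subsets of $R_i$. In particular $u_1\notin B$, and the only vector of level $0$ in $A_0$ or $B$ is $0$.

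Every vector of level $0$ lies in $R_1$ and $R_2$, hence in $A_1$ and $A_2$. Suppose that $(x,y,z)\in B$ with $z\ge2$. Adding $(y,x,0)$ shows that $(x+y,x+y,z)$ lies in both $R_1$ and $R_2$, which is false. So every non-zero member of $B$ is some $u_n$ or $v_n$.

Each $u_n$ and each $v_n$ lies in $A_0$ or in $B$. If $(m,n)\in\Gamma$, then $u_m+v_n\notin R_0$. Hence $u_m\in B$ implies $v_n\notin A_0$, which implies $v_n\in B$. The converse implication holds in the same way. By reflexivity, $B=B_X$ for some $X$ with $1\notin X$. By the remaining edges, $X$ is a union of components.

Now let $X$ be such a union. For $R_0$, take $A_0=(R_0\setminus B_X)\cup\{0\}$. Then $A_0+B_X$ contains $R_0$. A sum could leave $R_0$ only if both terms had level $1$. Such terms have indices $m\notin X$ and $n\in X$. The first two coordinates of their sum are $(m+n,0)$, $(0,m+n)$, $(m,n)$ or $(n,m)$, none of which lies in $\Gamma$. So $A_0+B_X=R_0$.

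For $i\in\{1,2\}$, it remains to show that each $s\in R_i$ lies in $(R_i\ominus B_X)+B_X$. This is immediate if $s+B_X\subseteq R_i$. Otherwise $s+u_n$ or $s+v_n$ lies in $Z_i$ for some $n\in X$. Since $n\ge2$, that vector is not $u_1$. It is therefore $(x,x,z)$, with $x\ge n$ and $z\ge2$.

Put $a=(x-n,x-n,z-2)$. Then $s$ is $a+v_n$ or $a+u_n$, respectively. The vector $a$ is not in $Z_i$, since it is not $u_1$, and $\lfloor(z-2)/2\rfloor$ has the wrong parity. In every other member of $a+B_X$ the first two coordinates differ by at least $2$, whereas in $Z_i$ they differ by at most $1$. Hence $a\in R_i\ominus B_X$, as required. ∎

Let $U_\Gamma$ be a regular query with $\#U_\Gamma=\mathrm{glue}(R_0,R_1,R_2)$. By Lemma 3 and Proposition 7, $U_\Gamma$ is irreducible if and only if $\Gamma$ is connected.

Connectivity expresses termination on all inputs. A Fractran program is a finite list of positive fractions. One step multiplies a positive integer by the first fraction which gives an integer, and the program halts if there is none. Whether a Fractran program halts on every positive integer is $\Pi^0_2$-complete [13, Theorem 2.2]. That result strengthens the theorem of Kurtz and Simon on generalised Collatz functions [14].

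Zabolotskii also relates universal halting and the Collatz conjecture to sums of sets [15]. There an infinite family of summands is given, and the question is whether it represents every integer uniquely. Here the sum is given, and the two summands are unknown.

**Theorem 8 (Splitting into sets).** *Fix $d\ge3$ disjoint patterns.*

1. *Whether a regular query splits into sets is $\Sigma^0_2$-complete.*
2. *Let $\Gamma$ be the reflexive symmetric closure of $\{(2n,n),\ (2n-1,6n-2):n\ge1\}$. Then $U_\Gamma$ is irreducible if and only if the Collatz conjecture holds.*

*Proof.* For the upper bound, let $Q_n=\{0,\dots,n\}^d$. A set $S$ is a sum of two proper sets exactly when there are non-zero vectors $a,b$ with the following property. For every $Q_n$ containing $a$ and $b$, there are $A,B\subseteq Q_n$ such that

$$ a\in A,\qquad b\in B,\qquad (A+B)\cap Q_n=S\cap Q_n. $$

Indeed, a solution restricts to a solution in any smaller box, and König's lemma assembles solutions in all boxes into a solution in $\mathbb N^d$. For semilinear $S$, the condition on each box is decidable. So the problem is in $\Sigma^0_2$, for every $d$.

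For hardness, take a Fractran program. Join $n+1$ to $n'+1$ if one step takes $n$ to $n'$. Join $n+1$ to $1$ if no step applies to the positive integer $n$. The reflexive symmetric closure $\Gamma$ is effectively semilinear.

The component of $1$ consists of $1$ and those $n+1$ such that the program halts on $n$. Hence $U_\Gamma$ is irreducible exactly when the program halts on every positive integer. This proves (1).

For (2), the edges join each number to its Collatz successor. A number reaches $1$ exactly when its successor does, since $1$ lies on the cycle $1,4,2$. Hence the component of $1$ consists of the numbers which reach $1$. ∎

## 5 Conclusion

The algebra of Horne and Sassone derives every valid factorisation between regular queries. Nevertheless, from two disjoint patterns onwards, no optimiser can decide whether a non-trivial factorisation exists. The smallest regular factors have no computable size bound, and some queries split only into sets of which at least one is not recursively enumerable. For a fixed cluster, a decision procedure for distribution exists precisely when the maximal holdings do not overlap.

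The results concern bisimilarity, which is the equivalence used to verify the algebra. No claim is made for the coarser contextual equivalence. By Lemmas 1 and 2, the results can also be read without the calculus, as statements about sums of semilinear sets or products of commutative regular expressions.

One entry of the classification is not exact. Over two patterns, splitting into sets is undecidable by Theorem 4(2), and lies in $\Sigma^0_2$ by the proof of Theorem 8. Its precise degree is left open.
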